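# Active Power Regions of Current-Limited Inverters on Strong Uniform-X/R Grids Are Exponentially Close to Convex

Claude

*Autonomous unpublished manuscript*

**Abstract.** One current-limited inverter on an infinite bus has a convex feasible output region, described by a linear matrix inequality (LMI). When many inverters share a meshed network, each one changes the voltages seen by the others, and this description can admit setpoints that no safe currents produce.

We determine the worst-case size of this error for networks of any size and topology with one infinite bus, a uniform X/R ratio, and no shunts or loads. A setpoint consists of active powers together with lower bounds on reactive powers and squared voltages. As the short-circuit ratio $s$ grows, the fraction by which the LMI set must be shrunk to become feasible is $\exp(-(c+o(1))s)$. The constant $c$ is an explicit function of X/R and is about $2.69$ for lossless lines. The same rate holds for the convex hull. Every KKT point of a convex objective that is nonincreasing in reactive power and voltage is optimal up to this margin. On lossless networks, no polynomial-time algorithm attains a larger exponent unless P = NP. If reactive powers must be met exactly, the worst-case margin is instead of order $s^{-3}$.

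## I. Introduction

Inverters tolerate very little overcurrent, so an operator needs to know which setpoints they can reach safely. Streitmatter, Joswig-Jones and Zhang [1] answered this for one inverter on an infinite bus: any two of active power, reactive power and squared voltage fill a convex region with an LMI description. Their later work [2] allows any filter impedance, gives a convergent controller, and proves that a network of such controllers has an equilibrium. Both convexity theorems concern a single device. Dispatch, however, requires the joint region of all the inverters in a network.

Injection regions of networks are in general not convex [3], and AC feasibility is NP-hard [4]. Positive results mostly need a tree. They cover Pareto fronts and exact relaxations [5], [6], and the whole solvability set when X/R is uniform [7], [8]. The real-power solvability set of a purely resistive mesh is also convex [8]. On inductive meshes, semidefinite relaxations and local solvers often work well [9], [10], but neither is exact in general. Polyak's theorem on images of small balls [11] does not apply, because a product of current disks is not strongly convex.

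In this paper, we find how far the joint region can be from its LMI description on an arbitrary network with uniform X/R and no shunts or loads. We allow exact active power setpoints and lower bounds on the other two outputs. The inverters interact at order $1/s$, where $s$ is the short-circuit ratio, so one would expect an error polynomial in $1/s$. We show that the error is exponentially small, uniformly in the number of inverters, and we find the exact exponent. We then derive consequences for local optimization and computational complexity. Finally, we show that exact reactive setpoints change the law from exponential to cubic.

Some of the tools are standard. Studying a quadratic image through its boundary points follows [8], [11], and bounding a relaxation by KKT multipliers follows [9]. We also use discrete forms of Kato's inequality [12] and Picone's inequality, and a level-set argument in the style of Stampacchia. The new step is a sharp bound on how far the phase of the adjoint voltage can turn.

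## II. Model and Problem Formulation

### A. Network Model

We consider a balanced network in steady state, in per unit. A connected graph joins inverters $1,\dots,n$ to an infinite bus of voltage $1$. Line $\{k,l\}$ has impedance $e^{i\phi}/b_{kl}$, with $b_{kl}>0$ and a common angle $\phi\in(0,\pi/2]$. The lossless case is $\phi=\pi/2$. Buses without devices can be removed by Kron reduction, which preserves this form.

Inverter $k$ injects a current with $|I_k|\le d_k$, where $d_k>0$. Put $J_k=e^{i\phi}I_k/d_k$, so that the safe set is
$$\mathcal I=\{J\in\mathbb C^n:\ |J_k|\le1\text{ for all }k\}.$$
Let $L$ be the Laplacian with weights $b_{kl}$, with the row and column of the infinite bus removed. With $A=\operatorname{diag}(d)^{-1}L$ and $T=A^{-1}$, the voltages are
$$V=\mathbf 1+TJ. \tag{1}$$

Products, moduli and inequalities of vectors are taken entrywise, and $\langle f\rangle=\sum_k d_kf_k$. The matrix $A$ has nonpositive off-diagonal entries and nonnegative row sums, and $T$ is entrywise nonnegative. Both are symmetric for the pairing $\langle fg\rangle$.

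Let $u=T\mathbf 1$. The *short-circuit ratio* is
$$\mathrm{SCR}=\frac1{\max_ku_k}=\frac{1}{\max_k\sum_l|Z_{kl}|d_l},$$
where $Z$ is the bus impedance matrix. This is the smallest site-dependent short-circuit ratio [13] at nominal voltage. If $\mathrm{SCR}\ge s>1$, then for every $J\in\mathcal I$,
$$|V-1|\le u\le\frac1s,\qquad \frac{u}{|V|}\le r:=\frac1{s-1},\qquad|\arg V|\le t_0:=\arcsin\frac1s. \tag{2}$$

### B. Inverter Outputs

Outputs are measured at the network buses, with each power normalized by its inverter's rating:
$$P+iQ=e^{i\phi}V\bar J,\qquad Y(J)=(P,Q,|V|^2)\in\mathbb R^{3n}.$$
Each output is a Hermitian form in $(1,J)$, and hence a linear function of $W=(1,J)(1,J)^*$.

### C. Feasible Operating Regions

The feasible region is
$$\mathcal S=\{(p,q,v):\ p=P,\ q\le Q,\ v\le|V|^2\ \text{ for some }J\in\mathcal I\}.$$
Its projection $\mathcal S_P$ onto $p$ is the active power region. The LMI region $\hat{\mathcal S}$ is defined in the same way, with the outputs evaluated at any Hermitian $W$ such that
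$$W\succeq0,\qquad W_{00}=1,\qquad W_{kk}\le1\quad(1\le k\le n). \tag{3}$$
This is the network version of the LMI in [1], and $\mathcal S\subseteq\operatorname{Conv}(\mathcal S)\subseteq\hat{\mathcal S}$. We ask how much $\hat{\mathcal S}$ must be shrunk to fit inside $\mathcal S$.

## III. Geometry of the Feasible Region

For $0\le t\le\phi$, define
$$R(t,a)=\frac{a(\sin\phi-a\sin t)}{|e^{it}-ae^{i\phi}|},\qquad R(t)=\sup_{a>0,\ a\sin t<\sin\phi}R(t,a),\qquad c=c(\phi)=\int_0^\phi\frac{dt}{R(t)}.$$
Taking $a=1/2$ gives $R(t)\ge\frac16\sin\phi$, so $c$ is finite. We will see that $R(t)\le1$, so $c\ge\phi$.

**Theorem 1.** *Fix $\phi\in(0,\pi/2]$ and $0<\eta<c$. The following hold for all sufficiently large $s$.*

*(a) Every network with angle $\phi$ and $\mathrm{SCR}\ge s$ satisfies*
$$\kappa\hat{\mathcal S}\subseteq\mathcal S\qquad\text{for all }\ 0\le\kappa\le1-e^{-(c-\eta)s}.$$

*(b) Some network with angle $\phi$ and $\mathrm{SCR}\ge s$ has two points of $\mathcal S_P$ whose midpoint $p^\circ$ satisfies*
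$$\kappa p^\circ\notin\mathcal S_P\qquad\text{for all }\ 1-e^{-(c+\eta)s}\le\kappa\le1.$$

The threshold on $s$ depends only on $\phi$ and $\eta$. Part (b) shows that no grid strength guarantees exact convexity. It also shows that no convex relaxation has a better exponent than (3). Section IV gives an explicit bound for finite $s$.

The proof follows an adjoint voltage $\psi$ through the network. Nonconvexity can arise only where the phase of $\psi$ has turned from about $0$ to about $\pm\phi$. At phase $t$ it turns at speed at most about $R(t)$, while its total weight decays at rate about $s$. Only a fraction of about $e^{-cs}$ completes the turn.

### A. Proof of Theorem 1(a)

Call a linear function $F$ of the outputs *admissible* if its coefficients on $q$ and $v$ are nonnegative. We write $F(J)$ for $F(Y(J))$. Call $J$ *stationary* if it satisfies the first-order conditions for maximizing $F$ over $\mathcal I$.

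**Lemma 1.** *Suppose that for every admissible $F\ne0$ and every stationary $J$,*
$$F(J)>0,\qquad\max_{\hat{\mathcal S}}F\le(1+\varepsilon)F(J). \tag{4}$$
*Then $\kappa\hat{\mathcal S}\subseteq\mathcal S$ for $0\le\kappa\le1-\varepsilon$.*

*Proof.* The set $\mathcal S$ is closed and contains $0$. Suppose $y\in\hat{\mathcal S}$ and $\kappa y\notin\mathcal S$. Then $\kappa'y\in\partial\mathcal S$ for some $\kappa'\in[0,\kappa)$.

Take points $y^j\notin\mathcal S$ tending to $\kappa'y$. Let $z^j$ be a nearest point of $\mathcal S$ to $y^j$, realized by a current $J^j$. Let $F^j$ be the inner product with the unit vector along $y^j-z^j$. Optimality in the slacks $Q-q$ and $|V|^2-v$ shows that $F^j$ is admissible and $F^j(z^j)=F^j(J^j)$. Optimality in the current shows that $J^j$ is stationary.

A subsequence converges to an admissible $F\ne0$ and a stationary $J$ with
$$0<F(J)=\kappa'F(y)\le\kappa'(1+\varepsilon)F(J).$$
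Hence $\kappa>1/(1+\varepsilon)\ge1-\varepsilon$. ∎

We now fix an admissible $F\neq0$ and a stationary $J$, and assume $s\ge5$. Write
$$F(J)=\big\langle\operatorname{Re}(\bar\lambda\bar VJ)+\tfrac12\gamma|V|^2\big\rangle .$$
Admissibility means that $\gamma\ge0$ and that each $\lambda_k$ lies in the half-plane $\mathcal H=\{\lambda:\operatorname{Im}(e^{-i\phi}\lambda)\le0\}$. Its boundary $e^{i\phi}\mathbb R$ corresponds to a zero weight on $Q_k$. Define the *adjoint voltage* and the gradient by
$$\psi=T(\bar\lambda J+\gamma V),\qquad m=\lambda V+\psi .$$
With $x=T\xi$, the symmetry of $T$ gives
$$F(J+\xi)-F(J)=\big\langle\operatorname{Re}(\bar m\xi)+\operatorname{Re}(\bar\lambda\bar x\xi)+\tfrac12\gamma|x|^2\big\rangle .$$
Stationarity therefore means $\bar mJ=|m|$. Eliminating $\lambda$,
$$A\psi=\nu V-\bar\psi J/\bar V,\qquad\nu=|m|/|V|^2+\gamma\ge0. \tag{5}$$

Let $N=\langle\nu|V|^2\rangle$. By (2) and (5), $\langle|\psi|\rangle\le\langle u|A\psi|\rangle\le r(N+\langle|\psi|\rangle)$. Also $F(J)=\langle|m|-\operatorname{Re}(\bar\psi J)+\frac12\gamma|V|^2\rangle$. Thus
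$$\langle|\psi|\rangle\le\frac N{s-2},\qquad F(J)\ge\frac{s-4}{2(s-2)}\,N. \tag{6}$$
If $N=0$, then $m$, $\gamma$, $\psi$ and $\lambda$ all vanish. Since $F\ne0$, we get $F(J)>0$.

Any $W$ satisfying (3) is the second-moment matrix of $(1,J+\xi)$ for a random vector $\xi$ with $\mathbb E|J+\xi|^2\le1$. Such a vector has $\mathbb E|\xi|^2\le4$. Because $|J_k|=1$ wherever $m_k\ne0$, it also has $\mathbb E\operatorname{Re}(\bar m\xi)\le-\frac12|m|\,\mathbb E|\xi|^2$. Consequently,
$$\max_{\hat{\mathcal S}}F-F(J)\le\sup_\xi\mathbb EH,\qquad H=\big\langle\operatorname{Re}(\bar\lambda\bar x\xi)+\tfrac12\gamma|x|^2-\tfrac12|m||\xi|^2\big\rangle. \tag{7}$$

Let $\alpha_k=|\arg\psi_k|\in[0,\pi]$, with $\alpha_k=0$ if $\psi_k=0$. The weight that has turned beyond the angle $t$ is
$$B(t)=\langle|\psi|\,1_{\alpha>t}\rangle .$$
The next two lemmas show that $B$ decays exponentially and that it controls (7).

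**Lemma 2.** *For $2t_0\le t\le\pi/2$,*
$$B(t)\le\frac{sN}{(s-1)(s-2)}\,e^{-(s-2)(t-2t_0)}. \tag{8}$$
*Moreover, for each $\eta>0$ there is $t\in(0,\phi)$ such that $B(t)\le Ne^{-(c-\eta)s}$ for all large $s$. Both $t$ and the threshold on $s$ depend only on $\phi$ and $\eta$.*

*Proof.* For $t_0\le t\le\pi/2$, let $\Phi_t$ be the distance to the sector $\{|\arg z|\le t\}$. This function is convex and positively homogeneous. Let $\zeta_k$ be its gradient at $\psi_k$ if $\alpha_k>t$, and let $\zeta_k=0$ otherwise.

Then $\Phi_t(\psi_l)\ge\operatorname{Re}(\bar\zeta_k\psi_l)$ for all $l$, with equality at $l=k$. Also $|\zeta_k|\le1$, and $\operatorname{Re}(\bar\zeta_kV_k)\le0$ because $V_k$ lies in the sector. The sign pattern of $A$ and (5) give
$$A\Phi_t(\psi)\le\operatorname{Re}(\bar\zeta A\psi)\le1_{\alpha>t}\,|\psi|/|V|. \tag{9}$$

Put $G(t)=\langle\Phi_t(\psi)\rangle=\langle u\,A\Phi_t(\psi)\rangle$. By (9), $G\le rB$. The function $G$ is Lipschitz, and with $\theta=\min(\alpha-t,\pi/2)$ we have, almost everywhere,
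$$G=\langle1_{\alpha>t}|\psi|\sin\theta\rangle,\qquad-G'=\langle1_{\alpha>t}|\psi|\cos\theta\rangle. \tag{10}$$
Hence $B\le G-G'$, and so $G'\le-(s-2)G$. Since $G(t_0)\le rN/(s-2)$ and $B(t)\sin t_0\le G(t-t_0)$, this proves (8).

For the sharp rate we improve (9) near the edge of the sector. For $0<t<\phi$, let
$$\tilde R(t,\lambda)=\operatorname{Im}\Big(e^{-it}\bar\lambda\,\frac{\lambda+e^{it}}{|\lambda+e^{it}|}\Big)=\frac{-\operatorname{Im}\lambda-|\lambda|^2\sin t}{|\lambda+e^{it}|}.$$
If $\lambda+e^{it}=be^{i\chi}$ with $b>0$, then $\tilde R=\sin(2t-\chi)-b\sin t$. Thus $\tilde R\le1$, and $\tilde R$ increases as $\lambda$ moves straight toward $-e^{it}\notin\mathcal H$. Its supremum over $\mathcal H$ is therefore its supremum over the line $\lambda=-ae^{i\phi}$, which is $R(t)$. The bound $\tilde R\le R(t)$ also holds on the conjugate half-plane $\bar{\mathcal H}$. Indeed, $\tilde R>0$ forces $\operatorname{Im}\lambda<0$, and such points of $\bar{\mathcal H}$ lie in $\mathcal H$.

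Fix a small $\eta'>0$. We claim that there is $\tau\in(0,\eta']$ such that, for $s\ge1/\tau$ and $t\in[\eta',\phi-\eta']$,
$$\operatorname{Re}\big(\bar\zeta_k(A\psi)_k\big)\le(R(t)+\eta')|\psi_k|\qquad\text{whenever }t<\alpha_k\le t+\tau .$$
By scaling and conjugation, assume $\psi_k=e^{i\alpha_k}$ and $\lambda_k\in\mathcal H\cup\bar{\mathcal H}$. Then $\zeta_k=ie^{it}$, and the left side is at most $\operatorname{Im}(e^{-it}\bar\lambda_kJ_k)$.

We have $\bar\lambda_kJ_k=(|m_k|-\bar\psi_kJ_k)/\bar V_k$, and $\arg V_k\le t-\eta'/2$ for small $\tau$. So this quantity is negative once $|\lambda_k|$ exceeds a constant depending only on $\eta'$. On the remaining compact set, $|m_k|$ is bounded away from zero and $J_k=m_k/|m_k|$. There the quantity tends uniformly to $\tilde R(t,\lambda_k)$ as $\tau\to0$. This proves the claim.

Use the claim where $t<\alpha\le t+\tau$, and (9) where $\alpha>t+\tau$. By (10),
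$$sG\le(R(t)+\eta')\frac{-G'}{\cos\tau}+\frac{2G}{\sin\tau}.$$
Integrating from $\eta'$ to $\phi-2\eta'$, with $G(\eta')\le N$, gives
$$B(\phi-\eta')\le\frac N{\sin\eta'}\exp\Big(-\Big(s-\frac2{\sin\tau}\Big)\int_{\eta'}^{\phi-2\eta'}\frac{\cos\tau\,dt}{R(t)+\eta'}\Big).$$
The integral tends to $c$ as $\eta'\to0$. ∎

**Lemma 3.** *Let $2r\le\vartheta\le\frac12$ and $0\le t\le\phi-t_0$ satisfy*
$$\cos t\,\big[\sin(\phi-t_0-t)-\vartheta\cos t\big]\ \ge\ \delta:=\frac1{4(s-1-1/\vartheta)}. \tag{11}$$
*Then $\max_{\hat{\mathcal S}}F-F(J)\le6B(t)$.*

*Proof.* Put $w=x/u$. Each $w_k$ is a convex combination of the $\xi_l$, so $\mathbb E|w|^2\le4$. Define
$$\Delta=2\operatorname{Re}(\bar w\xi)-|w|^2-A(u|w|^2).$$
We have $u_l|w_l|^2\ge2\operatorname{Re}(\bar w_kx_l)-|w_k|^2u_l$, with equality at $l=k$. Since $Ax=\xi$ and $Au=\mathbf 1$, it follows that $\Delta\ge0$. Also $T\Delta\le T|\xi|^2$, so $0\le T\,\mathbb E\Delta\le4u$.

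Let $g=\operatorname{Re}\psi$. Its negative part is $\Phi_{\pi/2}(\psi)$, so (9) gives
$$-\mathbb E\langle g\Delta\rangle\le\big\langle(A\Phi_{\pi/2}(\psi))\,(T\,\mathbb E\Delta)\big\rangle\le4rB(\pi/2)\le B(t). \tag{12}$$
Using the symmetry of $A$ and $Ag=\operatorname{Re}(\bar\lambda J+\gamma V)$, we can write $H+\frac\vartheta2\langle g\Delta\rangle=\langle\tilde H\rangle$, where
$$\tilde H=\operatorname{Re}\big((u\bar\lambda+\vartheta g)\bar w\xi\big)-\tfrac12|m||\xi|^2-\tfrac\vartheta2\big(g+u\operatorname{Re}(\bar\lambda J)\big)|w|^2+\tfrac12\gamma u(u-\vartheta\operatorname{Re}V)|w|^2 .$$
The last term is nonpositive. We bound the rest at each bus.

If $m\ne0$, then $J=m/|m|$. Maximizing over $\xi$, and then completing the square in $\lambda$, gives
$$\begin{aligned}\tilde H&\le\frac{\vartheta|w|^2}{2|m|}\Big[\vartheta g^2-g|m|+u\operatorname{Re}(\lambda\psi)-u|\lambda|^2\big(\operatorname{Re}V-u/\vartheta\big)\Big]\\&\le\frac{\vartheta|w|^2}{2|m|}\big[\vartheta g^2-g|m|+\delta|\psi|^2\big].\end{aligned} \tag{13}$$

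Suppose first that $\psi\neq0$ and $\alpha\le t$. Since $\lambda\in\mathcal H$, either $\lambda=0$ or the angle between $-\lambda V$ and $\psi$ is at least $\phi-t_0-\alpha$. Hence $|m|\ge|\psi|\sin(\phi-t_0-\alpha)>0$. The left side of (11) equals
$$\cos^2t\,[\sin(\phi-t_0)-\vartheta-\cos(\phi-t_0)\tan t],$$
so (11) remains true with $\alpha$ in place of $t$. As $g=|\psi|\cos\alpha$, (13) gives $\tilde H\le0$.

At every other bus we have $\mathbb E\tilde H\le\frac{11}2|\psi|$. If $|m|>|\psi|$, this follows from (13) and $\delta\le\frac18$. If $|m|\le|\psi|$, then $u|\lambda|\le2r|\psi|\le\frac12|\psi|$, so $\tilde H\le|\psi|(|w||\xi|+\frac38|w|^2)$, and the bound follows again.

Summing over the buses and using (12) gives $\mathbb EH\le(\frac{11}2+\frac14)B(t)$. Now apply (7). ∎

To finish, take $t<\phi$ from Lemma 2 with $\eta/2$ in place of $\eta$, and set $\vartheta=\frac12\sin(\phi-t)$. For large $s$, (11) holds and (6) gives $N\le4F(J)$. So (4) holds with $\varepsilon=24e^{-(c-\eta/2)s}\le e^{-(c-\eta)s}$. Lemma 1 proves Theorem 1(a). ∎

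### B. Proof of Theorem 1(b)

We build networks in which influence runs almost entirely in one direction. A *cascade* is an upper triangular matrix $A$ with positive diagonal, nonpositive off-diagonal entries and nonnegative row sums. Its voltages and outputs are defined through (1).

**Lemma 4.** *For every cascade $A$ of size $n$ and every $M>1$, there is a network whose matrix $A'$ has the same row sums as $A$ and satisfies $\|A'-A\|_\infty\le2n\|A\|_\infty/M$.*

*Proof.* Take $d_k=M^k$ and $b_{kl}=-M^kA_{kl}$ for $k<l$. Join bus $k$ to the infinite bus with weight $M^k(A\mathbf 1)_k$, and omit lines of weight zero. Each bus is joined to a later bus or to the infinite bus, so the network is connected. Row $k$ of $A'-A$ consists of the entries $M^{l-k}A_{lk}$ for $l<k$, together with minus their sum on the diagonal. ∎

The outputs of these networks converge uniformly on $\mathcal I$ as $M\to\infty$. Theorem 1(b) asserts that two compact sets are disjoint, so it suffices to prove it for a cascade with $\|A^{-1}\|_\infty<1/s$.

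The next lemma builds a ladder that turns the adjoint voltage through the angle $\phi$ at nearly the maximal speed. Its $O(\cdot)$ constants, and the constants $C$ in its proof, depend only on $\phi$ and $\eta$.

**Lemma 5.** *Fix $\eta>0$. For all large $s$ there are numbers $\Psi=1+O(1/s)$ and $\mu\in[e^{-(c+\eta)s},1]$ with the following property. Let $A_0$ be a cascade with $\|A_0^{-1}\|_\infty<1/s$, and let $\sigma$ be a probability vector. Put*
$$x=A_0^{-1}J,\qquad\Theta(J)=-\sum_l(\sigma^\top A_0^{-1})_l\operatorname{Re}(e^{-i\phi}\bar x_lJ_l).$$
*Then new inverters can be placed before those of $A_0$, forming a cascade with $\|A^{-1}\|_\infty<1/s$, such that some linear function $F$ of the active powers satisfies*
$$\max_{\text{new currents}}F=\Psi+\mu\big(\Theta(J)+O(s^{-4})\big)\qquad\text{for every safe }J. \tag{14}$$

*Proof.* Choose a smooth function $a(t)>0$ near $[0,\phi]$ with $a(t)\sin t<\sin\phi$ and
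$$\int_0^\phi\frac{dt}{R(t,a(t))}<c+\frac\eta2 .$$
To see that one exists, note that $R(t)$ is lower semicontinuous and bounded below by a positive constant. It is therefore an increasing limit of positive continuous functions lying strictly below it. Local choices of $a$ that exceed such a function can be glued by a partition of unity, because the positive superlevel sets of $R(t,\cdot)$ are intervals. Note also that $e^{it}\ne a(t)e^{i\phi}$ throughout.

*A continuous ladder.* With $\alpha=\arg\psi$, consider
$$\begin{gathered}V'=s(V-1)-J,\qquad\psi'=-s\psi+\bar\lambda J,\\ \lambda=-a(\alpha)e^{i\phi}|\psi|,\qquad m=\lambda V+\psi,\qquad J=m/|m|.\end{gathered}$$
Solve this system backward from $V=1$, $\psi=e^{i\phi}$. Then $|V-1|\le1/s$, so
$$\alpha'=R(\alpha,a(\alpha))+O(1/s),\qquad(\log|\psi|)'=-s+O(1).$$
For large $s$, we reach $\alpha=\arg V$ after a time $\ell\le c+\eta/2$. Label this interval $[0,\ell]$, and rescale $\psi,\lambda,m$ so that $\psi(0)=V(0)/|V(0)|$. At time $\tau$, each of $|\psi|,|\lambda|,|m|$ is within a constant factor of $e^{-s\tau}$. In particular, $\psi(\ell)=\mu_0e^{i\phi}$, where $\mu_0\le1$ is comparable to $e^{-s\ell}$.

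Keep $\lambda$ fixed. Let $\Psi(\omega)$ be the supremum of
$$|\tilde V(0)|+\int_0^\ell\operatorname{Re}\big(\bar\lambda\,\overline{\tilde V}\tilde J\big)\,d\tau \tag{15}$$
over measurable $|\tilde J|\le1$, where $\tilde V'=s(\tilde V-1)-\tilde J$ and $\tilde V(\ell)=1+\omega$. Let $\Psi$ be the value of (15) at $(V,J)$, which is $1+O(1/s)$.

Write $\tilde J=J+\xi$ and $\tilde V=V+z$. Then $(\bar\psi z)'=\lambda\bar Jz-\bar\psi\xi$, so (15) equals
$$\Psi+\mu_0\operatorname{Re}(e^{-i\phi}\omega)+\int_0^\ell\operatorname{Re}(\bar m\xi+\bar\lambda\bar z\xi)\,d\tau+e_0,\qquad0\le e_0\le|z(0)|^2 .$$
Here $e_0$ is the error in linearizing $|\tilde V(0)|$. Since $\operatorname{Re}(\bar m\xi)\le-\frac12|m||\xi|^2$, the integrand is at most $|\lambda|^2|z|^2/|m|-\frac14|m||\xi|^2$.

Put $\Xi=\int_0^\ell e^{-s\tau}|\xi|^2d\tau$. Variation of constants and the Cauchy–Schwarz inequality give
$$e^{-s\tau}|z(\tau)|^2\le2e^{-s\ell}|\omega|^2+2\Xi/s .$$
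The integral plus $e_0$ is therefore at most $C\mu_0|\omega|^2+(C/s-1/C)\Xi$. It is nonnegative when $\xi=0$. For large $s$ we conclude that
$$0\le\Psi(\omega)-\Psi-\mu_0\operatorname{Re}(e^{-i\phi}\omega)\le C\mu_0|\omega|^2. \tag{16}$$

*Discretization.* Take $h=\ell/n_1<1/s$ and new inverters $0,\dots,n_1$ with
$$V_k-1=(1-sh)(V_{k+1}-1)+hJ_k,\qquad V_{n_1+1}:=1+\omega .$$
Give $P_0$ the weight $1$, and give $P_k$ the real weight $he^{-i\phi}\lambda(kh)$ for $k\ge1$. After maximizing over $J_0$, this is an Euler scheme for (15).

Its maximum tends to $\Psi(\omega)$ as $h\to0$, uniformly for $|\omega|\le1$. Indeed, the voltages are uniformly Lipschitz. So replacing $\tilde J$ by its cell averages, and then the integral by the sum, changes the value by $O_s(h)$. Fix $h$ so that the error is below $\mu_0s^{-6}$.

*Attachment.* Set $\omega=s^{-2}\sigma^\top x$, so that $|\omega|\le s^{-3}$. The result is a cascade whose new rows have sums at least $s$. The recursion $u_k=h+(1-sh)u_{k+1}$ shows that $\|A^{-1}\|_\infty<1/s$.

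Let $\mu=\mu_0/s^2$, and give each original inverter $l$ the weight $-\mu(\sigma^\top A_0^{-1})_l$. Since $P_l=\operatorname{Re}(e^{-i\phi}J_l)+\operatorname{Re}(e^{-i\phi}\bar x_lJ_l)$, the terms linear in $J$ cancel against those in (16). This leaves (14). ∎

We apply Lemma 5, with $\eta/2$ in place of $\eta$, to the chain
$$x_k=x_{k+1}+hJ_k\quad(1\le k\le n),\qquad x_{n+1}=0, \tag{17}$$
where now $n=\lceil s^3\rceil$, $\rho=1/(3s)$ and $h=\rho/n$. Take $\sigma=(1,0,\dots,0)$. Then $\Theta=-\operatorname{Re}(e^{-i\phi}\Omega)$, where
$$\Omega(J)=h\sum_k\bar x_kJ_k=h^2\sum_{k\le l}\bar J_lJ_k,\qquad\operatorname{Re}\Omega=\tfrac12|x_1|^2+\tfrac12h^2\sum_k|J_k|^2\ge0 .$$
For $J^\circ_k=e^{2\pi ik/n}$, summing the geometric series gives
$$x_1=0,\qquad\Omega(\pm J^\circ)=\frac{nh^2}{1-e^{-2\pi i/n}}=-i\beta+O(s^{-5}),\qquad\beta:=\frac{\rho^2}{2\pi}. \tag{18}$$

Extend each of $\pm J^\circ$ by maximizing ladder currents, and let $p^\circ$ be the midpoint of the two active power vectors. By (14),
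$$F(p^\circ)=\Psi+\mu\big(\beta\sin\phi+O(s^{-4})\big).$$
On the chain the linear terms cancel, so $p^\circ_k=O(1/s)$ there.

Suppose a safe current $J'$ produces $\kappa p^\circ$, with $0\le\kappa\le1$. Then $\operatorname{Re}(e^{-i\phi}J'_k)=O(1/s)$ on the chain, so $\operatorname{Im}(\bar J'_lJ'_k)=O(1/s)$. Hence $\operatorname{Im}\Omega(J')=O(s^{-3})$ and $\Theta(J')\le O(s^{-3})$. By (14), $\kappa F(p^\circ)\le\Psi+O(\mu s^{-3})$. For large $s$ this forces
$$1-\kappa\ge\tfrac12\mu\beta\sin\phi>e^{-(c+\eta)s},$$
which proves Theorem 1(b). ∎

### C. Optimal Setpoints

The same exponent governs optimization over the region.

**Theorem 2.** *Fix $\phi$ and $0<\eta<c$, and let $s$ be sufficiently large.*

*(a) Let $f(p,q,v)$ be convex, differentiable, and nonincreasing in $q$ and $v$. On any network with angle $\phi$ and $\mathrm{SCR}\ge s$, every KKT point $J$ of $\min_{J\in\mathcal I}f(Y(J))$ satisfies*
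$$f(Y(J))\le f\big((1-\varepsilon)y\big)\quad\text{for all }y\in\hat{\mathcal S},\qquad\varepsilon=e^{-(c-\eta)s}.$$

*(b) If $\phi=\pi/2$, it is NP-hard to compute the maximum of a linear function over $\mathcal S_P$ to relative error $e^{-(c+\eta)s}$ on networks with $\mathrm{SCR}\ge s$.*

Part (a) includes the tracking of arbitrary, possibly infeasible, active power setpoints. By (4), the semidefinite program over (3) computes the maximum in (b) to relative error $e^{-(c-\eta)s}$. On lossless networks its exponent is therefore optimal among polynomial-time algorithms, unless P = NP.

*Proof.* (a) Let $F$ be the inner product with $-\nabla f(Y(J))$. Then $F$ is admissible and $J$ is stationary. Convexity and (4) give
$$f((1-\varepsilon)y)-f(Y(J))\ge F(J)-(1-\varepsilon)F(y)\ge0 .$$

(b) Consider weights $g_{kl}\ge0$ for $k<l$, with total $1$, and let
$$\Gamma(J)=\sum_{k<l}g_{kl}\operatorname{Im}(J_l\bar J_k).$$
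We first show that estimating $\max_{\mathcal I}\Gamma$ within some absolute additive constant is NP-hard. By [14], this is true of the largest fraction $\mathrm{mc}$ of the edges of a graph that lie in a cut.

Given a graph with edge set $E$, take variables $z_v$ and $z_*$ in the unit disk, and consider
$$\frac1{|E|}\sum_{vw\in E}\big(|z_v-z_w|+K\chi(z_v)+K\chi(z_w)\big),\qquad\chi(z)=|z+z_*|+|z-z_*|. \tag{19}$$
By convexity the maximum is attained with all variables on the unit circle, and we may rotate so that $z_*=i$. If $z$ is at distance $D$ from $\{\pm1\}$, then
$$\chi(z)=2\sqrt{2-D^2/2}\le2\sqrt2-D^2/3 .$$
Round each $z_v$ to $\pm1$ and use $D-KD^2/3\le3/(4K)$. The maximum of (19) then lies between $4\sqrt2K+2\,\mathrm{mc}$ and this number plus $3/(2K)$.

Each modulus in (19) is a maximum over its own auxiliary variable $y$ in the disk:
$$|z+z'|=\max_y\operatorname{Im}(z\bar y+z'\bar y),\qquad|z-z'|=\max_y\operatorname{Im}(y\bar z+z'\bar y).$$
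In the first case, order $y$ before both variables. In the second, order it between the earlier variable $z$ and the later one $z'$. After division by $2+8K$, (19) takes the form $\Gamma$. A large constant $K$ gives the claimed hardness.

Now put $\sigma_k=\sum_lg_{kl}$ and $U_{kl}=g_{kl}/\sigma_k$, with zero rows where $\sigma_k=0$. Apply Lemma 5, with $\eta/2$ in place of $\eta$, to $A_0=2s\,\mathrm{Id}-2U$. In the $\infty$-norm,
$$A_0^{-1}=\frac1{2s}\big(\mathrm{Id}+U/s+O(s^{-2})\big).$$
Since $\phi=\pi/2$, it follows that $\Theta=(\Gamma+O(1/s))/(4s^3)$. Therefore
$$\max F=\Psi+\frac\mu{4s^3}\big(\max\Gamma+O(1/s)\big).$$
For large fixed $s$, relative error $e^{-(c+\eta)s}$ in $\max F$ determines $\max\Gamma$ to the hard accuracy.

The ladder does not depend on the graph, so its data and $s$ can be replaced by fixed nearby rationals, rounding $s$ upward. The weights of $F$ have bounded $\ell^1$ norm, so a polynomially large $M$ suffices in Lemma 4. The network then has polynomial bit size. All its row sums are at least $s$, so its SCR is at least $s$. ∎

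### D. Exact Reactive Power Setpoints

The restriction to lower bounds on $Q$ cannot be removed from Theorem 1. Let $\mathcal S_{PQ}=\{(P,Q):J\in\mathcal I\}$, and let $\hat{\mathcal S}_{PQ}$ be its LMI version.

**Theorem 3.** *Let $\phi\in(0,\pi/2]$. Every network with angle $\phi$ and $\mathrm{SCR}\ge s\ge5$ satisfies*
$$\kappa\hat{\mathcal S}_{PQ}\subseteq\mathcal S_{PQ}\qquad\text{for }\ 0\le\kappa\le1-\frac{12}{(s-1)^2(s-3)}.$$
*For all large $s$, some such network has $\kappa\operatorname{Conv}(\mathcal S_{PQ})\not\subseteq\mathcal S_{PQ}$ for every $\kappa\in[1-1/(700s^3),\,1]$.*

*Proof.* Lemma 1 and (5)–(7) apply with $\gamma=0$ and arbitrary $\lambda$. In this case $F(J)\ge N(s-3)/(s-2)$.

Let $g=T\nu\ge0$. The sign pattern and row sums of $A$ give $2\operatorname{Re}(\bar x\xi)-A|x|^2\ge0$. Add $g/2$ times this expression inside $H$, and use $\lambda+g=(m+gV-\psi)/V$:
$$H\le\Big\langle|\lambda+g||x||\xi|-\tfrac12\nu|x|^2-\tfrac12|m||\xi|^2\Big\rangle\le\Big\langle\frac{|gV-\psi|}{|V|}|x||\xi|\Big\rangle .$$
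So $\mathbb EH\le4r\langle|gV-\psi|\rangle$. By (5),
$$gV-\psi=g(V-1)-T\big(\nu(V-1)\big)+T(\bar\psi J/\bar V).$$
Hence $\langle|gV-\psi|\rangle\le2r^2N+rN/(s-2)\le3rN/(s-2)$. This gives (4) with $\varepsilon=12r^2/(s-3)$, and proves the first claim.

For the second, place two inverters $a,b$ before the chain (17), with
$$V_b=V_1+\rho J_b,\qquad V_a=\tfrac12(1+V_b)+hJ_a .$$
This cascade has $\|A^{-1}\|_\infty<1/s$. Take $J_a=1$, $J_b=-i$ and chain currents $\pm J^\circ$. Both choices give $V_1=1$ and $V_b=1-i\rho$. Suppose a safe $J'$ produces $\kappa$ times the midpoint of their outputs, where $1-s^{-3}\le\kappa\le1$.

On the chain, $\bar V'_kJ'_k=\kappa\bar x_kJ^\circ_k$. This gives in turn $J'_k=O(1/s)$, $V'_k=1+O(s^{-2})$ and $J'_k=\bar x_kJ^\circ_k+O(s^{-3})$. By (18), $V'_1=e^{-i\beta}+O(s^{-4})$.

Next, $V'_b=V'_1+\kappa\rho\bar V_bJ_b/\bar V'_b$. The number $e^{-i\beta}V_b$ solves this equation when $V_1'$ is replaced by $e^{-i\beta}$ and $\kappa$ by $1$. Subtracting the two equations gives $V'_b=e^{-i\beta}V_b+O(s^{-4})$. Therefore
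$$|V'_a|=|V_a|-\beta\rho/4+O(s^{-4}).$$
The current limit at $a$ requires $\kappa|V_a|\le|V'_a|$. Thus $1-\kappa\ge1/(216\pi s^3)-O(s^{-4})$, which exceeds $1/(700s^3)$ for large $s$. Lemma 4 transfers the conclusion to a network. ∎

## IV. Case Study

We evaluate the results for lossless networks. For $\phi=\pi/2$, substitute $a=1/(\sin t+\cos t\tan\theta)$ with $0<\theta<\pi/2$. Then
$$\frac1{R(t,a)}=\frac{\sin t}{\sin\theta}+\frac{\cos t}{\cos\theta},$$
which is smallest when $\tan^3\theta=\tan t$. Hence
$$c(\pi/2)=\int_0^{\pi/2}\big(\sin^{2/3}t+\cos^{2/3}t\big)^{3/2}dt\approx2.69 .$$

For finite $s\ge5$ and any $\phi$, combine (6), (8) and Lemma 3. Whenever $\vartheta$ and $t\ge2t_0$ satisfy the hypotheses of Lemma 3, Theorems 1(a) and 2(a) hold with the explicit margin
$$\varepsilon=\frac{12s}{(s-1)(s-4)}\,e^{-(s-2)(t-2t_0)}. \tag{20}$$
This bound does not have the sharp exponent, but it contains no unspecified constants. The values below are rounded up and hold for every lossless network with $\mathrm{SCR}\ge s$.

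| $s$ | $\vartheta$ | $t$ | Margin for $\mathcal S$, from (20) | Margin for $\mathcal S_{PQ}$, from Theorem 3 |
|---|---|---|---|---|
| 10 | 1/3 | 1.23 | $6\times10^{-4}$ | $2.2\times10^{-2}$ |
| 15 | 1/4 | 1.33 | $2.1\times10^{-7}$ | $5.2\times10^{-3}$ |
| 20 | 1/4 | 1.38 | $8\times10^{-11}$ | $2.0\times10^{-3}$ |

For example, at a short-circuit ratio of 10, any setpoint in $\hat{\mathcal S}$ becomes achievable with safe currents after it is scaled down by $0.06\%$.

## V. Conclusion

For networks with uniform X/R and no shunts or loads, the LMI description of one inverter extends to any number of inverters and any topology, with worst-case margin $e^{-(c(\phi)+o(1))s}$. This holds for active power setpoints with lower bounds on reactive power and voltage. The same margin bounds the loss at every KKT point of the objectives in Theorem 2, and on lossless networks its exponent is also the computational limit unless P = NP. Exact reactive setpoints raise the margin to order $s^{-3}$.

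The bounds concern steady states on strong grids, and the networks that attain them use widely different ratings. Weak grids, mixed X/R ratios, upper voltage limits and the hardness question for lossy lines are not settled here.
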